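# An Upper Bound Theorem for Classes of Linear Separability and for Slices of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let X, Y be linearly separable finite sets which together affinely span ℝ^d, d ≥ 2. We bound the number of faces of each dimension of the class of linear separability of X, and we construct sets which attain all these bounds when Card(Y) ≤ Card(X) + 1. The same construction gives the exact maximum of every face number of a hyperplane slice of a d-polytope with n vertices. For slices of codimension c ≤ d/2, it gives the exact maximum of all but at most 2c − 1 face numbers.

## 1. Introduction

When two sets X and Y are linearly separable, many perceptrons classify them correctly. The points which all these perceptrons assign to X form the class of linear separability C_Y(X) studied in [1]. There, C_Y(X) is written as an intersection of half-spaces whose boundaries pass through d points of X ∪ Y [1, Theorem 3.2]. We ask how far this description can be shortened, and more generally how many faces a class can have.

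A projective transformation turns this into a question about a polytope cut by a hyperplane. We prove an upper bound for each face number. For every d ≥ 2 and n > d, we then construct a neighborly d-polytope with n vertices in which one hyperplane bisects the vertex set and crosses every face of dimension greater than ⌊d/2⌋. Its slice maximizes all the face numbers at once. For the corresponding X and Y, if d ≥ 3, the description of [1] uses the largest possible number of hyperplanes, and each of them is needed for both classes.

Section 2 fixes the notation and recalls the classical results that we use. Section 3 reviews earlier work and contains the bounds, the construction and an example. Section 4 states what remains open.

## 2. Preliminaries

Throughout, d ≥ 2, s = ⌊d/2⌋, n > d and [n] = {1, …, n}. We put $\binom ab=0$ when a < b.

We write X ∥ Y if some hyperplane strictly separates X from Y. A *separable pair* consists of nonempty finite sets X, Y ⊂ ℝ^d such that X ∥ Y and X ∪ Y affinely spans ℝ^d. The class C_Y(X) is the intersection, over all strictly separating hyperplanes, of the open half-spaces containing X. For a separable pair, the family h(X,Y) of [1] consists of the sets Z of d affinely independent points of X ∪ Y whose hyperplane P_Z has X and Y in opposite closed half-spaces. We call P_Z a *common tangent* if it meets both X and Y.

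The number of j-dimensional faces is denoted by f_j. We write γ_j(n,d), or simply γ_j, for f_j of the cyclic d-polytope with n vertices. Thus $\gamma_j=\binom n{j+1}$ for j < s. A d-polytope is *neighborly* if any s of its vertices form a face. We use the following facts; see [2] for (F3) and (F4).

**(F1)** (McMullen [3], Stanley [4].) Let Δ be a simplicial (d−1)-sphere with at most n vertices. Define h_0 = 1, h_1, …, h_d by $f_{j-1}=\sum_{r\le j}\binom{d-r}{d-j}h_r$. Each h_r is at most its value for the cyclic d-polytope with n vertices. Hence f_j(Δ) ≤ γ_j. Equality holds for simplicial neighborly polytopes with n vertices.

**(F2)** (Eggleston, Grünbaum and Klee [5].) Each f_j is lower semicontinuous on polytopes, for the Hausdorff metric.

**(F3)** Take n points of ℝ^d in general position. Any d+2 of them have an affine dependence, unique up to a factor, whose signs split them into two *parts*. The vertex set of a proper face of the convex hull of the n points contains no part. Conversely, a set of at most d points containing no part is the vertex set of a face.

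**(F4)** The complements of the facets of the cyclic d-polytope on [n] are the sets of n−d indices which, in increasing order, alternate in parity (Gale's evenness condition). Also, let n vectors of ℝ^c be in linear general position and positively span ℝ^c. The subsets whose convex hull contains 0 are then the complements of the proper faces of a simplicial (n−c−1)-polytope with at most n vertices (Gale duality).

## 3. Counting the Faces of Classes and Slices

The earlier results closest to ours are of three kinds.

The first kind concerns slices. Khovanskii [6] bounded the face numbers of generic slices of simple polytopes. De Loera, Lopez-Campos and Torres [7] proved that the maximum number of *vertices* of a hyperplane slice of a d-polytope with n vertices is 2n−4 for d = 3 and ⌊n²/4⌋ for d ≥ 4. They present this as partial progress on Problem 7.7 of [6], about faces of any dimension. The inequality f_{j−1}(Π ∩ H) ≤ f_j(Π) is in [8, Proposition 2.4]. Bezdek, Bisztriczky and Connelly [9] showed that a hyperplane can cross all the j-faces only if j > ⌊d/2⌋.

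The second kind concerns vertices lying on two parallel hyperplanes. The slices between these hyperplanes are Minkowski sums, whose maximal face numbers are known [10, 11].

The third kind concerns constructions. Our configurations realize oriented matroids of Lawrence and Weinberg [12], which Ramírez Alfonsín [13] applied to another extremal problem. The reason why they are neighborly is the one behind Padrol's Gale sewing [14]. What we add is a choice of signs which controls the faces on each side of a hyperplane, together with the matching upper bounds.

### 3.1. The upper bounds

The following dictionary is a standard homogenization.

**Property 3.1** *To a separable pair X, Y one can associate a d-polytope Π = conv(V⁺ ∪ V⁻) and a hyperplane H strictly separating V⁺ from V⁻, with Card(V⁺) = Card(X) and Card(V⁻) = Card(Y), so that:*

1. *the j-faces of C_Y(X) correspond to the j-faces of Π with a vertex in V⁺, and likewise for C_X(Y) and V⁻;*
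2. *the hyperplanes P_Z, Z ∈ h(X,Y), correspond to the facets of Π, and the common tangents to the facets which meet H.*

*Every d-polytope, with a hyperplane which meets it and avoids its vertices, arises in this way.*

**Proof:** Let K ⊂ ℝ^{d+1} be the cone generated by the vectors (x,1), x ∈ X, and −(y,1), y ∈ Y. Let ℓ be the last coordinate. The strictly separating hyperplanes are given by the linear forms which are positive on all the generators. Fix one such form φ. Put Π = K ∩ {φ = 1} and H = {ℓ = 0}, and obtain V⁺ and V⁻ by scaling the generators into Π.

A nonzero vector belongs to K if and only if all these forms are positive on it. So C_Y(X) = {p | (p,1) ∈ K}. Its j-faces come from the (j+1)-dimensional faces of K on which ℓ takes a positive value, which proves 1. A facet of K is given by a nonzero form which is nonnegative on the generators and vanishes on d independent ones, which proves 2.

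Conversely, place a given polytope in an affine hyperplane of ℝ^{d+1} missing the origin, and choose coordinates in which H is {ℓ = 0}. Divide each vertex v by ℓ(v), delete the last coordinate, and put the result in X or Y according to the sign of ℓ(v). □

**Notation:** For k ≥ 1, let

$$
b_j(k)=\begin{cases}\binom{k}{j+1}& j<s,\\[2pt] \binom{k-1}{s}& j=s,\\[2pt] 0& j>s.\end{cases}
$$

**Property 3.2** *Let Π be a d-polytope which is the convex hull of n points. Let a hyperplane H avoid these points and split them into nonempty sets V⁺ and V⁻. Let 𝒮 be a nonempty subfamily of {V⁺, V⁻}. For 0 ≤ j < d, the number of j-faces of Π whose vertex set lies in no member of 𝒮 is at most*

$$\gamma_j-\sum_{S\in\mathcal S}b_j(\mathrm{Card}(S)).$$

*Equality holds for all j if Π is simplicial and neighborly with n vertices, and no proper face has s+2 vertices in one member of 𝒮.*

**Proof:** Triangulate the boundary complex of Π without new vertices. Call the resulting sphere Δ, and let Δ[S] be the subcomplex induced on S. Put

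$$g_j=f_j(\Delta)-\sum_{S\in\mathcal S} f_j(\Delta[S]).$$

A j-face of Π with a vertex on a given side of H contains a j-simplex of Δ with that vertex. A j-face which meets H contains a j-simplex which meets H. It is therefore enough to bound g_j. For j < s the bound is the number of all (j+1)-subsets lying in no member of 𝒮, and for j > s it follows from (F1). The case j = s remains.

1) The complex Δ[V⁺] is contractible. Indeed, radial projection from a point of H interior to Π identifies the part of ∂Π strictly on the positive side of H with an open hemisphere. This part deformation retracts onto Δ[V⁺]: in each simplex, shrink the barycentric coordinates of the vertices of V⁻ to zero and renormalize. The same argument applies to V⁻.

Let S ∈ 𝒮 have k elements. The augmented rational chain complex of Δ[S] is exact, so f_{s−1}(Δ[S]) = rank ∂_s + rank ∂_{s−1}. The first rank is at most f_s(Δ[S]). The second is at most $\binom{k-1}{s-1}$, its value for the full simplex on S. Hence

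$$f_{s-1}(\Delta[S])-f_s(\Delta[S])\le\binom{k-1}{s-1}.\tag{1}$$

2) We have

$$f_s(\Delta)-f_{s-1}(\Delta)=\sum_{r=0}^{s+1}\left[\binom{d-r}{d-s-1}-\binom{d-r}{d-s}\right]h_r .$$

For r ≥ 1 the bracket is nonnegative, because d−r ≤ 2(d−s)−1. As h_0 = 1, (F1) gives f_s(Δ) − f_{s−1}(Δ) ≤ γ_s − γ_{s−1}. Together with (1), this yields

$$g_s-g_{s-1}\le\gamma_s-\gamma_{s-1}+\sum_{S\in\mathcal S}\binom{\mathrm{Card}(S)-1}{s-1}.$$

Adding the bound on g_{s−1} and using $\binom ks-\binom{k-1}{s-1}=\binom{k-1}{s}$ gives the bound on g_s.

3) Under the conditions for equality, Δ is the boundary complex of Π and f_j(Δ) = γ_j. Each Δ[S] contains all the subsets of S with at most s elements, and has dimension at most s. By exactness ∂_s is injective, so (1) is an equality. Thus f_j(Δ[S]) = b_j(Card(S)) for all j. □

**Definition 3.1** A flat of codimension c is *generic* for a polytope if it misses the affine hull of every set of at most c vertices.

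**Property 3.3** *Let a flat L of codimension c, 1 ≤ c < d, meet a d-polytope Π. There is a generic flat L′ parallel to L with f_i(Π ∩ L′) ≥ f_i(Π ∩ L) for 0 ≤ i < d−c. The (j−c)-faces of a generic slice correspond to the j-faces of Π which meet the flat.*

**Proof:** Write L = π⁻¹(0), with π: ℝ^d → ℝ^c affine and onto. Choose p interior to Π such that z = π(p) is nonzero and lies in no affine hull of at most c projected vertices. For small ε > 0, the flat L′ = π⁻¹(εz) is generic. Its slice contains (1−ε)(Π ∩ L) + εp, so by compactness it tends to Π ∩ L as ε → 0. Now apply (F2).

If a generic flat meets a j-face F, then by Carathéodory's theorem its image under π is interior to π(F). So it meets the relative interior of F, in a set of dimension j−c. □

### 3.2. The construction

**Definition 3.2** Let M = (d+1)!, let σ_1, …, σ_n ∈ {+1, −1}, and let J ⊂ {0, …, d−1}. Define v_i ∈ ℝ^{d+1}, with coordinates numbered from 0 to d, by

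$$
(v_i)_j=\begin{cases}\sigma_iM^{ij}& j\in J,\\ M^{ij}& j\notin J.\end{cases}
$$

The polytope Π(σ,J) is the convex hull of the v_i, each scaled so that its last coordinate is 1. We identify these points with their indices.

Consider the determinant formed by rows i_1 < … < i_r and coordinates j_1 < … < j_r. By the rearrangement inequality, its diagonal term exceeds each other term in absolute value by a factor of at least M ≥ r!. So the determinant is nonzero and has the sign of its diagonal term. In particular, the points are in general position.

Cramer's rule now gives the following **sign rule**. In the dependence $\sum_j\lambda_jv_{i_j}=0$ among i_0 < … < i_{d+1},

$$\lambda_j\lambda_{j+1}>0\iff j\in J\ \text{ and }\ \sigma_{i_j}\ne\sigma_{i_{j+1}}.\tag{2}$$

Indeed, the diagonals of the two minors which give λ_j and λ_{j+1} differ only in coordinate j, where one uses row i_{j+1} and the other uses row i_j.

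**Property 3.4** *If all the elements of J are odd, or if d is odd and all the elements of J are even, then Π(σ,J) is a simplicial neighborly polytope with n vertices.*

**Proof:** In the first case J avoids 0, 2, …, 2s, and in the second it avoids 1, 3, …, 2s+1. By (2), each dependence has s+1 disjoint pairs of coefficients of opposite signs. Every part thus has more than s elements, and (F3) applies. □

Let δ = 1 if d is even and δ = 0 if d is odd. In Π(σ,{δ}), the hyperplane H on which coordinate δ vanishes separates V⁺ = {i | σ_i = 1} from V⁻ = {i | σ_i = −1}.

**Property 3.5** *Let S be V⁺ or V⁻. If S contains no two consecutive integers, then no proper face of Π(σ,{δ}) has s+2 vertices in S.*

**Proof:** Let a_0 < … < a_{s+1} belong to S. For r ≤ s, the index a_r+1 is outside S and is smaller than a_{r+1}.

If d = 2s, take the d+2 indices

$$a_0,\ a_0+1,\ a_1,\ a_2,\quad\text{followed by}\quad a_r+1,\ a_{r+1}\quad(r=2,\dots,s).\tag{3}$$

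By (2), their signs are +, −, −, +, −, +, …, so the positive part is {a_0, a_2, …, a_{s+1}}.

If d = 2s+1, take a_0, a_0+1, a_1, a_1+1, …, a_s+1, a_{s+1}. The signs are −, −, +, −, +, …, so the positive part is {a_1, …, a_{s+1}}.

In both cases {a_0, …, a_{s+1}} contains a part, and (F3) applies. □

Table 1 gives the separable pair which corresponds to Π(σ,{δ}) by Property 3.1.

```
ExtremalPair(d, σ_1, ..., σ_n)
- data: a dimension d and n > d signs, not all equal
- result: a separable pair X, Y in R^d
Begin
  For i := 1 to n
    t := ((d+1)!)^i;
    If d is odd then p := σ_i (t, t^2, ..., t^d)
                else p := σ_i (1/t, t, t^2, ..., t^(d-1));
    If σ_i = 1 then add p to X else add p to Y
End
```

Table 1: Construction of the extremal sets

### 3.3. Classes and hyperplane slices

**Theorem 3.1** *Let X, Y be a separable pair in ℝ^d, with Card(X) = m, Card(Y) = k and n = m+k. Then*

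$$f_j(C_Y(X))\le\gamma_j(n,d)-b_j(k)\qquad(0\le j<d).$$

*For all m, k ≥ 1 with m+k > d and k ≤ m+1, a single pair attains all these bounds. If |m−k| ≤ 1, a single pair attains them and also the corresponding bounds for C_X(Y).*

**Proof:** The bound follows from Properties 3.1 and 3.2 with 𝒮 = {V⁻}. If k ≤ m+1, we can choose σ with k negative entries, no two of them consecutive. By Properties 3.4 and 3.5, Π(σ,{δ}) then satisfies the conditions for equality. If |m−k| ≤ 1, take alternating signs, so that Property 3.5 applies to both sides. □

**Theorem 3.2** *Let n > d ≥ 2. For every d-polytope Π with n vertices, every hyperplane H and 1 ≤ j < d,*

$$f_{j-1}(\Pi\cap H)\le\gamma_j(n,d)-b_j(\lceil n/2\rceil)-b_j(\lfloor n/2\rfloor).$$

*A single pair Π, H attains the bound for all j.*

**Proof:** By Property 3.3 we may assume that H avoids the vertices and leaves m ≥ 1 of them on one side and k ≥ 1 on the other. Property 3.2 with 𝒮 = {V⁺, V⁻} bounds f_{j−1}(Π ∩ H) by γ_j − b_j(m) − b_j(k). As b_j is convex on the positive integers, this is largest when |m−k| ≤ 1. By Properties 3.4 and 3.5, equality holds for Π(σ,{δ}) with alternating signs. □

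For j = 1 and d ≥ 3, this is the result of [7].

### 3.4. Common tangents

Let T_d(m,k) be the largest number of common tangents of a separable pair in ℝ^d with Card(X) = m and Card(Y) = k. The sizes may now be far apart.

**Theorem 3.3** *Let d ≥ 3, m ≥ k ≥ 1, n = m+k > d and γ = γ_{d−1}(n,d).*

1. *If m−k ≤ 1, or if d is odd and k ≥ 2, then T_d(m,k) = γ.*
2. *If d = 2s, then*

$$\gamma-\binom{m-k+1-s}{s}\ \le\ T_d(m,k)\ \le\ \gamma\,\min\Big(1,\frac{kd}{n}\Big),$$

*and the left side is at least 1 − 1/e times the right side.*

**Proof:** By Property 3.1 we are counting the facets which meet H, so T_d(m,k) ≤ γ. Call a facet *pure* if it misses H.

1) If m−k ≤ 1, the polytope of Theorem 3.2 has no pure facet, because d ≥ s+2.

Let d = 3 and k ≥ 2. Start from a tetrahedron with two vertices on each side of H. Its facets have the types (+,+,−) and (+,−,−). A new negative vertex placed just beyond a facet of the first type replaces it by three facets, of both types. The same holds for a positive vertex and the second type. We reach all m, k ≥ 2 with 2n−4 facets, none of them pure.

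Let d = 2s+1 ≥ 5 and k ≥ 2. Take Π(σ,{1}), let H be given by coordinate 1, and choose

$$V^-=\{2\}\cup\{n,\,n-2,\,\dots,\,n-2k+4\}.$$

This set has no two consecutive elements, since n ≥ 2k. By Property 3.4 there are γ facets. We show that any set A of d indices on one side contains a part.

- Let A ⊂ V⁺ and 1 ∉ A. The signs on {1} ∪ A ∪ {n} alternate, so 1 and n lie in the same part. The other part lies in A.
- Let A ⊂ V⁺ and 1 ∈ A. The signs on A ∪ {2, n} are +, −, −, +, …, +, −. The positive part lies in A.
- Let A ⊂ V⁻. Then A has at least 2s ≥ s+2 elements smaller than n. Form the sequence (3) from s+2 of them and append n. The positive part lies in A.

2) A vertex link in the triangulation Δ of Property 3.2 is a (d−2)-sphere with at most n−1 vertices. By (F1) it has at most $2\binom{n-s-1}{s-1}$ facets. This number equals γd/n, since $\gamma=\frac ns\binom{n-s-1}{s-1}$. Summing over V⁻ gives the upper bound.

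For the lower bound, put N = m−k+1 and take Π(σ,{1}) with V⁻ = {N+1, N+3, …, n}. By Property 3.5, a pure facet A = {a_1 < … < a_{2s}} lies in V⁺.

Suppose that an index p satisfies a_{2r−1} < p < a_{2r} with r ≥ 2. The signs on A ∪ {p, n} alternate, so p and n lie in the same part. The other part lies in A, which contradicts (F3). Hence a_{2r} = a_{2r−1}+1 for r ≥ 2, which forces A ⊂ [N]. An index between a_1 and a_2 would therefore lie in V⁺, and would give the same contradiction. So A is a union of s disjoint pairs of consecutive integers of [N]. There are $\binom{N-s}{s}$ such unions.

To compare the bounds, put $q_r=\binom{n-2r+1-s}{s}$, so that the lower bound is γ − q_k. We have q_1 = γ(1 − d/n). If r ≥ 1 and q_{r+1} ≠ 0, then with x = n−2r+1−s,

$$\frac{q_{r+1}}{q_r}=\Big(1-\frac sx\Big)\Big(1-\frac s{x-1}\Big)\le\Big(1-\frac{s}{n-s}\Big)^2\le1-\frac dn .$$

So q_k ≤ γe^{−kd/n}. Finally, 1 − e^{−t} ≥ (1 − 1/e) min(1,t) for t ≥ 0. □

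### 3.5. Slices of higher codimension

By polarity, a slice of codimension c through the interior of a polytope corresponds to the elimination of c unknowns from a system of n inequalities, as in the Fourier–Kuhn method mentioned in [1]. Our construction extends to this case.

**Theorem 3.4** *Let n > d and 1 ≤ c ≤ s. The maximum of f_{j−c}(Π ∩ L), over the d-polytopes Π with n vertices and the flats L of codimension c, is*

$$
\begin{cases}\gamma_{n-j-2}(n,\,n-c-1)& \text{for } c\le j<s,\\ \gamma_j(n,d)& \text{for } s+2c-1\le j<d.\end{cases}
$$

*A single pair Π, L attains all these maxima.*

**Proof:** 1) By Property 3.3 we may take L generic. Then f_{j−c}(Π ∩ L) is at most the number of j-simplices which meet L in a triangulation of ∂Π without new vertices. This is at most γ_j(n,d).

It is also at most the number of sets of j+1 vertices whose projection along L has the image of L in the interior of its convex hull. A small perturbation puts the projected vertices in linear general position about this point and keeps all these sets. By (F4) and (F1), their number is at most γ_{n−j−2}(n, n−c−1). This use of Gale duality is well known; see [15].

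2) Take alternating signs and J = {δ, δ+2, …, δ+2c−2}. Let Π = Π(σ,J), which is neighborly, and let L be the flat on which the coordinates in J vanish.

Apply the determinant computation of Section 3.2 to these c coordinates alone. It shows that L is generic, and that the convex hull of i_0 < … < i_c meets L exactly when these indices alternate in parity. So the convex hull of A ⊂ [n] meets L exactly when A contains such an alternating sequence.

By (F4), this means that [n] ∖ A is a face of the cyclic (n−c−1)-polytope. Since every set of at most s vertices is a face of Π, the first maximum is attained.

3) Let the convex hull of A miss L, with Card(A) ≥ s+2c. We show that A contains a part. It follows that every proper face with at least s+2c vertices meets L, which gives the second maximum.

The parity changes at most c−1 times along A. In particular, A contains at most c−1 pairs of consecutive integers.

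Let u_0 be the least element of A if d is even, and the least element which is at least 3 if d is odd. For r = 1, …, s, put e_r = 2 if r ≤ c−1+δ and e_r = 1 otherwise. Let u_r be the least element of A greater than u_{r−1} + e_r.

We count the elements of A which this process skips.

- At most c−1+δ have the form u_{r−1}+2.
- If d is odd, the first element of A ∩ {1,2}, when there is one, is skipped.
- Every other skipped element is the larger of two consecutive integers of A, so there are at most c−1 of these.

The total is at most 2c−1. If the process stopped before defining u_s, we would have Card(A) ≤ s+2c−1. Hence u_0, …, u_s all exist.

If d is even, take the d+2 indices

$$u_0,\ u_0+1,\quad\text{followed by}\quad u_{r-1}+e_r,\ u_r\quad(r=1,\dots,s).$$

If d is odd, take

$$u_0-2,\ u_0-1,\ u_0,\quad\text{followed by}\quad u_{r-1}+e_r,\ u_r\quad(r=1,\dots,s).$$

In (2), coordinate δ compares two consecutive integers, while each other coordinate of J compares some u_{r−1} with u_{r−1}+2. The signs are therefore +, −, −, +, −, +, … for d even and −, −, +, −, +, … for d odd. In both cases the positive part is {u_0, …, u_s} ⊂ A. □

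### 3.6. Example

Let d = 4 and σ_i = (−1)^{i+1}. Table 1 gives the points

$$p_i=(-1)^{i+1}\big(120^{-i},\ 120^{i},\ 120^{2i},\ 120^{3i}\big),$$

with the odd indices in X and the even ones in Y. By the sign rule, h(X,Y) consists of the following subsets of [n]:

- {a, a+2, b, b+1} with b ≥ a+3;
- {a, a+1, a+2, n} with a+2 < n;
- {1, 2, b, b+1} with b ≥ 3.

There are n(n−3)/2 of them. Each contains two consecutive indices, so each gives a common tangent, and hence a facet of both classes.

For n = 8, the polytope has face numbers (8, 28, 40, 20). Each side of H contains 4 vertices, 6 edges and 3 triangles. Each class thus has face numbers (4, 22, 37, 20), and the slice has face numbers (16, 34, 20).

The usual moment curve is not sufficient for large n. A hyperplane meets it at most four times, and every facet of the cyclic 4-polytope consists of two cyclically consecutive pairs. So at most n²/4 + O(n) facets are crossed, about half of the maximum.

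## 4. Discussion and Concluding Remarks

For d ≥ 3, the description of the classes in [1] cannot be shortened in the worst case. Among the $\binom nd$ candidate hyperplanes, at most γ_{d−1}(n,d) belong to this description, and both classes can require that many. For fixed d, the order of growth n^{⌊d/2⌋} is that of the classical Upper Bound Theorem; the new information is the exact values. These bounds concern the description of the classes. They do not apply to the test X ∥ Y itself, which is a linear program.

Three cases are not settled here:

- the exact face numbers of C_Y(X) when Card(Y) > Card(X) + 1;
- the exact value of T_d(m,k) for even d and general unequal sizes, which Theorem 3.3 gives within a factor 1 − 1/e;
- for 2 ≤ c ≤ s, the face numbers omitted from Theorem 3.4, together with the codimensions c > s.

## References

[1] The source paper, on the class of linear separability method. See also M. Tajine and D. Elizondo, New methods for testing linear separability, *Neurocomputing* 47 (2002).

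[2] B. Grünbaum, *Convex Polytopes*, 2nd ed., Springer, 2003.

[3] P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* 17 (1970).

[4] R. Stanley, The upper bound conjecture and Cohen–Macaulay rings, *Stud. Appl. Math.* 54 (1975).

[5] H. G. Eggleston, B. Grünbaum and V. Klee, Some semicontinuity theorems for convex polytopes and cell-complexes, *Comment. Math. Helv.* 39 (1964).

[6] A. Khovanskii, Combinatorics of sections of polytopes and Coxeter groups in Lobachevsky spaces, in *The Coxeter Legacy*, AMS, 2006.

[7] J. A. De Loera, G. Lopez-Campos and A. J. Torres, On the number of vertices in a hyperplane section of a polytope, arXiv:2412.12419.

[8] A. Birkemeyer, A. E. Brose, M.-C. Brandenburg and N. Prün, Combinatorial slicing problems of polytopes: How (not) to reconstruct a polytope from its slices, arXiv:2609.16195.

[9] K. Bezdek, T. Bisztriczky and R. Connelly, On hyperplanes and polytopes, *Monatsh. Math.* 109 (1990).

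[10] M. I. Karavelas and E. Tzanaki, The maximum number of faces of the Minkowski sum of two convex polytopes, *Discrete Comput. Geom.* 55 (2016).

[11] K. Adiprasito and R. Sanyal, Relative Stanley–Reisner theory and upper bound theorems for Minkowski sums, *Publ. Math. IHÉS* 124 (2016).

[12] J. Lawrence and L. Weinberg, Unions of oriented matroids, *Linear Algebra Appl.* 41 (1981).

[13] J. L. Ramírez Alfonsín, Lawrence oriented matroids and a problem of McMullen on projective equivalences of polytopes, *European J. Combin.* 22 (2001).

[14] A. Padrol, Many neighborly polytopes and oriented matroids, *Discrete Comput. Geom.* 50 (2013).

[15] U. Wagner and E. Welzl, A continuous analogue of the upper bound theorem, *Discrete Comput. Geom.* 26 (2001).
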